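\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newtheorem{remark}[theorem]{Remark}

\title{Robust multilevel solution of Stokes control problems with arbitrary cellwise observation weights on convex polygons and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed control of the Stokes system on a convex polygon or polyhedron, discretized by Taylor--Hood or bubble-enriched elements on a quasi-uniform mesh. Velocity and pressure are tracked with nonnegative weights that are constant on each cell and otherwise arbitrary. We construct a multilevel preconditioner for the KKT system whose condition number is bounded independently of the mesh size, the regularization parameter, and both weights. It uses no Stokes solves. Its only global ingredients are three sparse systems, which are spectrally equivalent to block diagonally dominant ones; for three-dimensional Taylor--Hood elements this last property requires a local condition on the velocity weight. Under the same proviso, a randomized algorithm solves the problem with $N$ unknowns to accuracy $\varepsilon$ in $O(N\log^{2+o(1)}N+N\log^{1+o(1)}N\,\log(1/\varepsilon))$ arithmetic operations, uniformly in all parameters.
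\end{abstract}

\section{Introduction}\label{sec:intro}

Control problems governed by the Stokes equations are the simplest models for recovering the forces on a viscous flow from measurements. Solvers for them are usually analyzed as if the flow were measured everywhere and with uniform confidence. Actual data come from scattered probes, tracks, or patches, and better data call for weaker regularization. In this regime the known iteration bounds deteriorate.

We consider the problem
\begin{equation}\label{eq:cost}
\min_{u,p,f}\ \frac12\int_\Omega\gamma_u|u-u_d|^2+\frac12\int_\Omega\gamma_p|p-p_d|^2+\frac\beta2\int_\Omega|f|^2
\end{equation}
subject to
\begin{equation}\label{eq:stokes}
-\Delta u+\nabla p=f,\quad \di u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega p=0 .
\end{equation}
Here $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $\beta>0$. The weights $\gamma_u,\gamma_p\ge0$ are constant on the cells of a quasi-uniform mesh of size $h$. They may vanish on any set of cells and jump by any factor.

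Our starting point is the work of Dr\u{a}g\u{a}nescu and Soane \cite{DS}, who treat constant weights in two dimensions with the multigrid technique of \cite{DD}. Their preconditioner is within spectral distance $C\beta^{-1}(\gamma_uh^2+\gamma_ph)$ of the inverse reduced Hessian, provided that this quantity is already small on the coarsest grid, where a dense Hessian is inverted. They report failures when that grid is too coarse. They also report a loss of quality when the pressure is tracked and the Stokes systems are solved iteratively; see also \cite{SD}.

Our goal is a solver whose cost does not depend on $\beta$, $\gamma_u$, or $\gamma_p$. Theorem~\ref{thm:main} gives a preconditioner for the sparse KKT system with a condition number bound that involves only $\Omega$, the element, and the mesh regularity. Corollary~\ref{cor:cost} turns it into an algorithm of nearly linear cost. For Taylor--Hood elements in three dimensions the cost bound needs condition \eqref{eq:R} below. That condition holds, for example, on uniformly refined meshes of parallelepipeds when $\gamma_u$ is constant on the parent cells. For the other elements considered, including that of \cite{DS}, no condition is needed.

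For $\gamma_u$ constant and $\gamma_p=0$, solvers robust in $\beta$ are due to Zulehner \cite{Zu} and Takacs \cite{Ta}; see also \cite{RW,LP} for block preconditioners. For limited observation of a scalar state, Mardal, Nielsen, and Nordaas \cite{MNN} obtained robustness with a preconditioner that contains a fourth-order operator plus the observation term, and a similar block appears in \cite{AVBG}. The difficulty is then to invert that block. In the convection--diffusion setting, a multigrid method for it that is robust in all parameters, the observation set included, is stated as an open problem in \cite{MST}. The recent bounds in \cite{HH} are independent of the observation set but not of $\beta$. We know of no earlier solver for \eqref{eq:cost}--\eqref{eq:stokes} that is uniform in $\beta$ and in the observation sets.

Incompressibility adds a difficulty that scalar problems do not have. A heavily observed set acts as an obstacle for the velocity error, so the operator contains a flow problem in an arbitrary porous medium. We replace the uniform coarsest grid by a graded family of cubes, stopped locally where the observations begin to dominate the regularization. Below this base grid an additive multigrid method suffices. On it, the flow through the medium is described by a Darcy operator. This description misses one family of low-energy motions, namely linear flows that vanish on a thin observed set, such as shear along a wall. We give them their own unknowns. The key step, Lemma~\ref{lem:flux}, shows that these motions are curls up to a remainder of small Darcy norm, so that they do not affect the Schur complement. The argument uses no stream function and works in three dimensions.

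Several ingredients are borrowed. The stopping rule is a dyadic form of the Fefferman--Phong critical radius used by Shen \cite{Sh}. Gluing affine functions on such cubes, with data taken from nearby small cubes, comes from Sobolev extension theory \cite{FIL}. The multilevel part follows \cite{BPX,Os,Xu}. The Schur complement preconditioner has the additive form of Cahouet and Chabard \cite{CC}, which has recently been analyzed for narrow geometries in \cite{XXZGX,XXG}. The diagonally dominant systems are solved by the algorithm of Kyng, Lee, Peng, Sachdeva, and Spielman \cite{KLPSS}.

Section~\ref{sec:disc} describes the discretization and the base grid. Section~\ref{sec:prec} defines the preconditioner and proves the main theorem. Section~\ref{sec:cost} treats the cost, arbitrary control regions, and linearized Navier--Stokes constraints. Section~\ref{sec:concl} lists what remains open.

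\section{Discretization and basic estimates}\label{sec:disc}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L_2(D)$. Put
\[
\sigma=\gamma_u/\beta,\qquad \tau=\gamma_p/\beta,\qquad \|u\|_\sigma^2=(\sigma u,u),\qquad \|p\|_\tau^2=(\tau p,p).
\]
Constants in $\lesssim$ and $\approx$ depend only on $\Omega$, the element, and the shape-regularity and quasi-uniformity of the mesh.

\subsection{Finite element approximation}
Let $\T_h$ be a conforming mesh of closed cells with largest diameter $h$. We allow the following elements, all with continuous pressure.
\begin{enumerate}
\item[(a)] Taylor--Hood, $d=2$: $\mathbf Q_2$--$\mathbf Q_1$ on convex quadrilaterals, or $\mathbf P_2$--$\mathbf P_1$.
\item[(b)] Taylor--Hood, $d=3$: $\mathbf Q_2$--$\mathbf Q_1$ on parallelepipeds, or $\mathbf P_2$--$\mathbf P_1$.
\item[(c)] Simplices, $d=2,3$: $\mathbf P_1$ pressure, and $\mathbf P_1$ or $\mathbf P_2$ velocity enriched by one bubble per cell.
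\end{enumerate}
In cases (a) and (b) each cell is assumed to have a vertex inside $\Omega$.

Let $V_h\subset H_0^1(\Omega)^d$ be the velocity space. Denote by $\N$ the set of velocity nodes and by $\N^0$ the set of those inside $\Omega$. The scalar Lagrange basis function of $z\in\N$ is $\varphi_z$, its support is $\omega_z$, and $I_h$ is the nodal interpolant. Let $M_h$ be the pressure space including constants, with vertex basis $\psi_y$ and interpolant $J_h$, and let $M_h^0$ be its mean-free subspace. The lumped inner product is $(g,q)_h=\sum_y(1,\psi_y)g(y)q(y)$. The discretely solenoidal fields form the space
\[
Z_h=\{u\in V_h:\ (u,\nabla q)=0\ \ \forall q\in M_h\}.
\]

For $z\in\N^0$ and $q\in M_h$ let $b_z(q)=\int_\Omega\varphi_z\nabla q\in\R^d$. Suppose that $z$ is the center of an edge, face, or cell $\Gamma$; in case (c) we only need cells. Then the part of $b_z(q)$ tangent to $\Gamma$ equals the tangential gradient of $q$ at $z$ times a factor $\approx h^d$. On simplices this holds because $\nabla q$ is piecewise constant. For $\mathbf Q_2$--$\mathbf Q_1$ it holds because the tensor Simpson rule on the reference cell evaluates $b_z(q)$ exactly. Consequently
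\begin{equation}\label{eq:H}
\|\nabla q\|_T^2\lesssim h^{-d}\sum_{z\in\N(T)}|b_z(q)|^2,\qquad T\in\T_h .
\end{equation}
In case (c), $\N(T)$ consists of the center of $T$. In cases (a) and (b) we choose any interior vertex of $T$, and $\N(T)$ consists of the nodes at the centers of the edges and faces of $T$ through that vertex, and at the center of $T$ if it is a node. By Verf\"urth's argument \cite{Ve}, \eqref{eq:H} implies inf-sup stability, so the usual error estimates hold \cite{BBF}.

The discrete state depends only on the $L_2$-projection of $f$ onto $V_h$. Hence the optimal control lies in $V_h$, and it is a multiple of the adjoint velocity. The KKT system asks for $(f,u,p,q)\in V_h\times V_h\times M_h^0\times M_h/\R$ such that
\begin{equation}\label{eq:kkt}
\begin{aligned}
-(f,g)+(\nabla u,\nabla g)+(\nabla p,g)&=0&&\forall g\in V_h,\\
(\nabla f,\nabla v)+(\sigma u,v)+(\nabla q,v)&=(\sigma u_d,v)&&\forall v\in V_h,\\
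(f,\nabla s)+(\tau p,s)&=(\tau p_d,s)&&\forall s\in M_h^0,\\
(u,\nabla t)&=0&&\forall t\in M_h .
\end{aligned}
\end{equation}
We denote its symmetric sparse matrix by $\bK$ and its dimension by $N\approx h^{-d}$.

\subsection{Discrete regularity}
For $u\in V_h$ define
\[
|u|_{2,h}^2=\min_{\tilde u\in H^2(\Omega)^d}\big(\|D^2\tilde u\|^2+h^{-4}\|u-\tilde u\|^2\big).
\]
From now on $\tilde u$ denotes the minimizer. Approximating $\tilde u$ by an affine function on each cell and using inverse inequalities gives
\begin{equation}\label{eq:comp}
h^{-2}\|\nabla(u-\tilde u)\|^2+h^{d-4}\sum_{z\in\N}|(u-\tilde u)(z)|^2\lesssim|u|_{2,h}^2 .
\end{equation}
For $u\in V_h$ and $p\in M_h$ let $F(u,p)\in V_h$ be given by
\[
(F(u,p),v)=(\nabla u,\nabla v)+(\nabla p,v)\qquad\forall v\in V_h .
\]
Let $\J\phi=\sum_y\psi_y\,(\phi,\psi_y)/(1,\psi_y)$, so that $(\J\phi,q)_h=(\phi,q)$ for $q\in M_h$.

\begin{lemma}\label{lem:reg}
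For $u\in V_h$ and $p\in M_h$,
\begin{align}
\|F(u,p)\|&\lesssim|u|_{2,h}+\|\nabla p\|,\label{eq:Fup}\\
\|\nabla\J\di u\|+h^{-1}\|\di u-\J\di u\|&\lesssim|u|_{2,h}.\label{eq:Jdiv}
\end{align}
If $u\in Z_h$, then the two sides of \eqref{eq:Fup} are equivalent.
\end{lemma}
\begin{proof}
For \eqref{eq:Fup} write $(\nabla u,\nabla v)=(\nabla(u-\tilde u),\nabla v)-(\Delta\tilde u,v)$, and use \eqref{eq:comp} and an inverse inequality.

The operator $\J$ is a local average that preserves constants. Thus $\|\nabla\J\phi\|+h^{-1}\|\phi-\J\phi\|$ is bounded by $C\|\nabla\phi\|$ and also by $Ch^{-1}\|\phi\|$. Applying the first bound to $\di\tilde u$ and the second to $\di(u-\tilde u)$ gives \eqref{eq:Jdiv}.

Let $u\in Z_h$, and take $p$ mean-free. Then $(u,p)$ is the finite element approximation of the solution $(\hat u,\hat p)$ of \eqref{eq:stokes} with $f=F(u,p)$. On convex polygons and polyhedra, $\|\hat u\|_{H^2}+\|\nabla\hat p\|\lesssim\|f\|$ \cite{KO,Da}. Hence $\|u-\hat u\|\lesssim h^2\|f\|$ and $\|p-\hat p\|\lesssim h\|f\|$. The first estimate gives $|u|_{2,h}\lesssim\|f\|$. The second gives $\|\nabla p\|\lesssim\|\nabla\J\hat p\|+h^{-1}\|p-\J\hat p\|\lesssim\|f\|$.
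\end{proof}

\subsection{The base grid}
Put $\sigma_z=\max_{T\ni z}\sigma|_T$ for $z\in\N^0$, and $\sigma_z=\infty$ for boundary nodes. A node is \emph{stiff} if $\sigma_z\ge h^{-4}$. A cell is \emph{blocked} if it contains a stiff node from $\N^0$, and \emph{free} otherwise. The union of the free cells is $\Omega_f$. We encode the observations and the boundary condition in the measure
\[
\mu=h^d\sum_{z\in\N}\min(\sigma_z,h^{-4})\,\delta_z .
\]
Norm equivalence on each cell, together with \eqref{eq:comp}, yields for $u\in V_h$
\begin{equation}\label{eq:mu}
\|u\|_\sigma^2\approx h^d\sum_{z\in\N^0}\sigma_z|u(z)|^2,\qquad \int|\tilde u|^2\,d\mu\lesssim\|u\|_\sigma^2+|u|_{2,h}^2 .
\end{equation}

Let $h_*$ be the power of two in $[4h,8h)$. A \emph{cube} will be a half-open dyadic cube $Q$ of side $r_Q\ge h_*$, and $kQ$ is its concentric dilate. We call $Q$
\begin{itemize}
\item \emph{light} if it meets $\bar\Omega$ and $\mu(17Q)\le r_Q^{d-4}$;
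\item \emph{heavy} if $\mu(Q)\ge17^{-d}r_Q^{d-4}$.
\end{itemize}
The \emph{base grid} $\W$ consists of the maximal light cubes, together with the cubes of side $h_*$ that meet $\bar\Omega$ and lie in no light cube. Its members are disjoint and cover $\bar\Omega$. We set $\rho(x)=r_Q$ for $x\in Q\in\W$, and write $Q\sim Q'$ if $4Q$ meets $4Q'$. For constant $\gamma_u>0$ and away from the boundary, $\rho$ is of order $\max(h,(\beta/\gamma_u)^{1/4})$.

The parent $\hat Q$ of $Q\in\W$ is not light. So one of the $17^d$ cubes of side $2r_Q$ that make up $17\hat Q$ is heavy. Inside it we choose a heavy cube $R(Q)$ that is minimal under inclusion. The \emph{anchor} $a_Q$ is the barycenter of $\mu$ on $R(Q)$. Note that $R(Q)\subset17\hat Q\subset35Q$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(i)] If $Q$ is light, then $17Q$ contains no stiff node, $16Q\subset\Omega$, and every cell that meets $16Q$ is free.
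\item[(ii)] If $Q,Q'\in\W$ and $Q\sim Q'$, then $r_{Q'}\le2r_Q$. Hence the sets $4Q$, $Q\in\W$, have bounded overlap.
\item[(iii)] $\mu(4Q)\lesssim r_Q^{d-4}$ for $Q\in\W$.
\item[(iv)] For every $\phi\ge0$,
\[
\sum_{Q\in\W}\frac{r_Q^{d-4}}{\mu(R(Q))}\int_{R(Q)}\phi\,d\mu\lesssim\int\phi\,d\mu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A stiff node has mass $h^{d-4}>r_Q^{d-4}$. Boundary nodes are stiff, and cells have diameter at most $r_Q/4$.

(ii) Suppose that $r_{Q'}\ge4r_Q$. Then $Q'$ is light and $17\hat Q\subset17Q'$. So $\hat Q$ is light, a contradiction.

(iii) Either $Q$ is light, or $r_Q=h_*$ and $4Q$ contains boundedly many nodes.

(iv) Distinct minimal heavy cubes are disjoint. Fix one of them, $R$. If $R(Q)=R$, then $r_Q\ge r_R/2$ and $R\subset35Q$, so there are boundedly many such $Q$ of each size. Since $d<4$, the sum of their $r_Q^{d-4}$ is $\lesssim r_R^{d-4}\lesssim\mu(R)$.
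\end{proof}

Let $\theta_Q$ be a translate and dilate of a fixed nonnegative $C^2$ bump, equal to one on $Q$ and supported inside $2Q$. The functions $\chi_Q=\theta_Q/\sum_{Q'\in\W}\theta_{Q'}$ form a partition of unity on $\bar\Omega$, with $|D^k\chi_Q|\lesssim r_Q^{-k}$ for $k\le2$.

For $Q\in\W$ and $k\ge2$, the set $kQ\cap\Omega$ is convex and contains a ball of radius $\gtrsim r_Q$. Therefore the scaled Sobolev and Poincar\'e inequalities hold on it with uniform constants. In particular, on $D=2Q\cap\Omega$,
\begin{equation}\label{eq:sob}
r_Q^{d-4}\|v\|_{L_\infty(D)}^2+r_Q^{-2}\|\nabla v\|_D^2\lesssim\|D^2v\|_D^2+r_Q^{-4}\|v\|_D^2 .
\end{equation}

\section{Multilevel preconditioner for the KKT system}\label{sec:prec}

\subsection{Construction and main result}
For $z\in\N^0$ let
\[
w_z=\begin{cases}\sigma_z^{1/2},& z\text{ stiff},\\ \rho(z)^{-2},&\text{otherwise},\end{cases}
\qquad\kappa_z=h^d(h^{-4}+w_z^2).
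\]
Thus $w_z\ge\rho(z)^{-2}$ at all these nodes. We use two norms on $V_h$:
\begin{align*}
\|u\|_X^2&=|u|_{2,h}^2+\|u\|_\sigma^2+\|\rho^{-1}\di u\|^2,\\
\|u\|_{X_0}^2&=|u|_{2,h}^2+h^d\sum_{z\in\N^0}w_z^2|u(z)|^2 .
\end{align*}
The last sum is equivalent to $\|\rho^{-2}u\|^2$ plus its terms at the stiff nodes.

\emph{Base-level unknowns.} Let $\G$ be the space of families $G=(G_Q)_{Q\in\W}$ of trace-free $d\times d$ matrices such that $G_Q=0$ whenever $2Q$ meets a blocked cell. To $G\in\G$ we associate
\[
P_Q(x)=G_Q(x-a_Q),\qquad U=\sum_{Q\in\W}\chi_QP_Q,\qquad \E G=\sum_{z\in\N^0}U(z)\varphi_z\in V_h .
\]
Each $P_Q$ is solenoidal, and $U$ and $\E G$ vanish on the blocked cells. The energy of $G$ is $\Lambda(G)=\sum_Q\Lambda_Q$, where
\[
\Lambda_Q=\sum_{Q'\sim Q}\Big(r_Q^{d-2}|G_Q-G_{Q'}|^2+r_Q^{d-4}|P_Q(a_{Q'})|^2\Big)+\int_{4Q}|P_Q|^2\,d\mu .
\]
This form is positive definite. Indeed, if it vanishes, then all $P_Q$ coincide and vanish at the boundary nodes. Here and below a quadratic form and its matrix share a name.

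\emph{Velocity block.} For a cube $R$ let $\phi_R$ be the tensor product quadratic B-spline with dyadic knots and support $3R$. With the first two sums acting on each velocity component, we define
\begin{equation}\label{eq:Cu}
\bC_u=\sum_{z\in\N^0}\kappa_z^{-1}\varphi_z\varphi_z^T+\sum_{R\text{ light}}r_R^{4-d}(I_h\phi_R)(I_h\phi_R)^T+\E\Lambda^{-1}\E^T .
\end{equation}

\emph{Pressure block.} With $\tau_y=\max_{T\ni y}\tau|_T$, let
\[
Y(p)=h^{d-2}\sum_{\text{edges }yy'}(p(y)-p(y'))^2+h^d\sum_y(1+\tau_y)p(y)^2 .
\]
On $M_h^0$ we have $Y(p)\approx\|\nabla p\|^2+\|p\|_\tau^2$. The inverse of the restriction of $Y$ to $M_h^0$ is
\[
\bC_p=Y^{-1}-Y^{-1}m\,(m^TY^{-1}m)^{-1}m^TY^{-1},\qquad m_y=(1,\psi_y).
\]

\emph{Multiplier block.} The discrete Darcy operator is
\[
L(q)=h^{-d}\sum_{z\in\N^0}w_z^{-2}|b_z(q)|^2 .
\]
By \eqref{eq:H} it is positive definite on $M_h/\R$, and
\begin{equation}\label{eq:Lfree}
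\|\rho^2\nabla q\|_{\Omega_f}^2\lesssim L(q).
\end{equation}
For a functional $l$ on $M_h$ with $l(1)=0$, let $g_l\in M_h$ satisfy $(g_l,\cdot)_h=l$. We define $\bC_q$ by
\begin{equation}\label{eq:Cq}
\langle l,\bC_ql\rangle=\langle l,L^{-1}l\rangle+\|g_l\|_\rho^2,\qquad \|g\|_\rho^2=\|\nabla g\|^2+(\rho^{-2}g,g)_h .
\end{equation}
The second term involves only sparse multiplications. We write $\|q\|_S^2=\langle\bC_q^{-1}q,q\rangle$ for the corresponding norm on $M_h/\R$.

\begin{theorem}\label{thm:main}
Let $\Omega$, the mesh, and the element be as in Section~\ref{sec:disc}, and let $\bC=\operatorname{diag}(h^{-d}I,\bC_u,\bC_p,\bC_q)$. There is a constant $C$, depending only on $\Omega$, the element, and the mesh regularity, such that every eigenvalue $\lambda$ of $\bC\bK$ satisfies
\[
C^{-1}\le|\lambda|\le C
\]
for all $h$, all $\beta>0$, and all cellwise constant $\gamma_u,\gamma_p\ge0$. The same holds if $\Lambda$, $Y$, and $L$ are replaced by spectrally equivalent matrices, with $C$ depending also on the equivalence constants.
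\end{theorem}

The proof occupies the rest of this section. We show that $\bC_u^{-1}$ represents $\|\cdot\|_X$, and that $\bC_q^{-1}$ represents the Schur complement associated with this norm.

\subsection{The velocity block}
Call $Q\in\W$ \emph{large} if $r_Q\ge4h_*$, and \emph{small} otherwise. Large cubes are light. We first note that
\begin{equation}\label{eq:X0}
\|e\|_{X_0}^2\lesssim\sum_{z\in\N^0}\kappa_z|e(z)|^2,\qquad \|I_hv\|_{X_0}\lesssim\|D^2v\|+\|\rho^{-2}v\|
\end{equation}
for $e\in V_h$, and for $v\in H^2(\Omega)^d$ vanishing at the stiff nodes.

\begin{lemma}\label{lem:bpx}
For $u\in V_h$,
\[
\|u\|_{X_0}^2\approx\min\Big\{\sum_z\kappa_z|e(z)|^2+\sum_{R\ \mathrm{light}}r_R^{d-4}|c_R|^2\ :\ u=e+I_h\sum_{R\ \mathrm{light}}c_R\phi_R\Big\}.
\]
\end{lemma}
\begin{proof}
The spline $\zeta=\sum c_R\phi_R$ vanishes at the stiff nodes. Since $\rho\gtrsim r_R$ on $3R$, we have $\sum_{R:\,x\in3R}r_R^4\lesssim\rho(x)^4$. The Cauchy--Schwarz inequality then gives $\|\rho^{-2}\zeta\|^2\lesssim\sum r_R^{d-4}|c_R|^2$. The same bound for $\|D^2\zeta\|^2$ is \eqref{eq:S1} in the appendix. Now \eqref{eq:X0} proves ``$\lesssim$''.

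Conversely, for each large $Q$ apply Lemma~\ref{lem:spline} to $\chi_Q\tilde u$, with coarsest side $r_Q/4$. This gives a spline $\zeta_Q$ built from functions $\phi_R$ supported in the closure of $3Q$. These $R$ are light because $17R\subset17Q$. Put $\zeta=\sum_Q\zeta_Q=\sum c_R\phi_R$. By \eqref{eq:sob} and bounded overlap,
\[
\sum_Rr_R^{d-4}|c_R|^2+h^{-4}\|\tilde u-\zeta\|^2\lesssim\|D^2\tilde u\|^2+\|\rho^{-2}\tilde u\|^2\lesssim\|u\|_{X_0}^2 .
\]
The pieces $\chi_Q\tilde u$ with $Q$ small are covered by this estimate because $\rho\approx h$ on their supports. By \eqref{eq:S1}, $\|\zeta-I_h\zeta\|\lesssim h^2\|u\|_{X_0}$. Hence $e=u-I_h\zeta$ satisfies $h^{-2}\|e\|\lesssim\|u\|_{X_0}$. Finally, $e=u$ at the stiff nodes, and $\kappa_z\approx h^{d-4}$ at the others.
\end{proof}

\begin{lemma}\label{lem:ext}
We have $\|u\|_X\lesssim\|u\|_{X_0}$ for $u\in V_h$. For $G\in\G$,
\begin{equation}\label{eq:ext}
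\|\E G\|_X^2+h^{-4}\|\E G-U\|^2\lesssim\Lambda(G).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:sob} and Lemma~\ref{lem:grid}(iii),
\[
\int|\tilde u|^2d\mu+\|\rho^{-1}\nabla\tilde u\|^2\lesssim\|u\|_{X_0}^2 .
\]
By \eqref{eq:comp} the same holds with $u$ in place of $\tilde u$. The stiff part of $\|u\|_\sigma^2$ is contained in $\|u\|_{X_0}^2$, so the first claim follows.

Put $\epsilon_Q=r_Q^{2-d/2}\Lambda_Q^{1/2}$. For $Q'\sim Q$ we have
\[
P_Q-P_{Q'}=(G_Q-G_{Q'})(x-a_{Q'})+P_Q(a_{Q'}).
\]
Therefore
\begin{equation}\label{eq:diff}
|P_Q-P_{Q'}|+r_Q|G_Q-G_{Q'}|\lesssim\epsilon_Q\quad\text{within distance $Cr_Q$ of }Q .
\end{equation}
It follows that $|D^k(U-P_Q)|\lesssim r_Q^{-k}\epsilon_Q$ on $Q\cap\bar\Omega$ for $k\le2$. Since $\di P_Q=0$ and $\mu(Q)\lesssim r_Q^{d-4}$, summation gives
\[
\|D^2U\|^2+\|\rho^{-1}\di U\|^2+\int|U|^2d\mu\lesssim\Lambda(G).
\]
The field $\E G$ differs from $I_hU$ only at boundary nodes, and these have mass $h^{d-4}$. Thus
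\[
h^{-4}\|\E G-U\|^2+h^{-2}\|\nabla(\E G-U)\|^2\lesssim\Lambda(G).
\]
Moreover $\|\E G\|_\sigma^2\lesssim\int|U|^2d\mu$, because $\E G$ vanishes at all stiff nodes. These bounds give \eqref{eq:ext}.
\end{proof}

\begin{lemma}\label{lem:split}
Every $u\in V_h$ can be written as $u=u_0+\E G$ with $G\in\G$ and
\[
\|u_0\|_{X_0}^2+\Lambda(G)\lesssim\|u\|_X^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: local affine approximations.} For $Q\in\W$ put $Q^*=35Q\cap\Omega$. Let $A_Q$ be the affine field whose value and gradient have the same means over $Q^*$ as those of $\tilde u$. The sets $Q^*$ do not have bounded overlap, so we use the exponent $\nu=7/4$, which lies strictly between $d/2$ and $2$. Define
\[
m_Q=r_Q^{d/2}\Big(r_Q^{-d}\int_{Q^*}|D^2\tilde u|^\nu\Big)^{1/\nu}.
\]
The embedding of $W^{2,\nu}$ into $L_\infty$ gives
\begin{equation}\label{eq:AQ}
\|\tilde u-A_Q\|_{L_\infty(Q^*)}\lesssim r_Q^{2-d/2}m_Q .
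\end{equation}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Then $m_Q^2\lesssim\int_Q\mathcal M(1_\Omega|D^2\tilde u|^\nu)^{2/\nu}$. The cubes $Q$ are disjoint and $2/\nu>1$, so $\sum_Qm_Q^2\lesssim\|D^2\tilde u\|^2$.

\emph{Step 2: choice of $G$.} Set $G_Q=0$ if $2Q$ meets a blocked cell. Otherwise let $G_Q$ be the trace-free part of $\nabla A_Q$. We claim that
\begin{equation}\label{eq:eQ}
\sum_Qe_Q^2\lesssim\|u\|_X^2,\qquad\text{where } e_Q=r_Q^{d/2-2}\|\tilde u-P_Q\|_{L_\infty(Q^*)} .
\end{equation}
By \eqref{eq:AQ} it suffices to bound $A_Q-P_Q$.

Suppose that $2Q$ meets a blocked cell. Then $4Q$ contains a cell on which $\sigma\ge h^{-4}$, and all nodes of that cell are stiff. Hence $r_Q=h_*$, and the affine field $A_Q$ is controlled by its values at these nodes:
\[
r_Q^{d-4}\|A_Q\|_{L_\infty(Q^*)}^2\lesssim\int_{4Q}|A_Q|^2d\mu\lesssim\int_{4Q}|\tilde u|^2d\mu+m_Q^2 .
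\]
The sum of the right-hand sides is $\lesssim\|u\|_X^2$ by \eqref{eq:mu}.

In the other case,
\[
A_Q-P_Q=A_Q(a_Q)+d^{-1}(\di A_Q)(x-a_Q).
\]
Since $a_Q$ is a barycenter, Jensen's inequality and \eqref{eq:AQ} give
\[
r_Q^{d-4}|A_Q(a_Q)|^2\lesssim\frac{r_Q^{d-4}}{\mu(R(Q))}\int_{R(Q)}|\tilde u|^2d\mu+m_Q^2 .
\]
These terms are summed by Lemma~\ref{lem:grid}(iv) and \eqref{eq:mu}. The number $\di A_Q$ is the mean of $\di\tilde u$ over $Q^*$. Comparing it with the mean over $2Q\cap\Omega$ by Poincar\'e's inequality, we get
\[
r_Q^{d-2}|\di A_Q|^2\lesssim m_Q^2+\|\rho^{-1}\di\tilde u\|_{2Q\cap\Omega}^2 .
\]
These terms are summed using \eqref{eq:comp}. This proves \eqref{eq:eQ}.

\emph{Step 3: the two energies.} If $Q'\sim Q$, then $2Q\cap\Omega\subset Q^*\cap Q'^*$. On this set $|P_Q-P_{Q'}|\lesssim r_Q^{2-d/2}(e_Q+e_{Q'})$. The set contains a ball of radius $\gtrsim r_Q$, and $P_Q-P_{Q'}$ is affine. So the same bound holds for $r_Q|G_Q-G_{Q'}|$ and for $|P_Q(a_{Q'})|=|(P_Q-P_{Q'})(a_{Q'})|$. In addition,
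\[
\int_{4Q}|P_Q|^2d\mu\lesssim\int_{4Q}|\tilde u|^2d\mu+e_Q^2 .
\]
Thus $\Lambda(G)\lesssim\|u\|_X^2$.

Put $u_0=u-\E G$. By \eqref{eq:ext}, $|u_0|_{2,h}\lesssim\|u\|_X$. Next,
\[
u_0=(u-\tilde u)+\sum_Q\chi_Q(\tilde u-P_Q)+(U-\E G).
\]
Hence $\|\rho^{-2}u_0\|\lesssim\|u\|_X$, by \eqref{eq:eQ}, \eqref{eq:ext}, and $\rho\ge h$. Finally, $u_0=u$ at the stiff nodes.
\end{proof}

The quadratic form of $\bC_u^{-1}$ at $u$ is the least total energy among all splittings of $u$ into the three kinds of terms in \eqref{eq:Cu}; this is the usual identity for additive preconditioners \cite{Os,Xu}. Lemmas~\ref{lem:bpx}--\ref{lem:split} therefore give
\begin{equation}\label{eq:vel}
\langle\bC_u^{-1}u,u\rangle\approx\|u\|_X^2 .
\end{equation}

\subsection{The Schur complement}
The norm $\|\rho^{-2}\E G\|$ is not controlled by $\Lambda(G)$. A shear flow along a wall, for instance, has size $\rho$ rather than $\rho^2$. Nevertheless, $\E G$ acts on gradients as if this norm were controlled.

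\begin{lemma}\label{lem:flux}
For $G\in\G$ and $q\in M_h$,
\[
|(\E G,\nabla q)|\lesssim\Lambda(G)^{1/2}L(q)^{1/2}.
\]
\end{lemma}
\begin{proof}
We construct a map that moves each point to a place where the local field $P_Q$ is small. Let $\Phi\in M_h^d$ have the values $\Phi(y)=\sum_Q\chi_Q(y)a_Q$ at interior vertices and $\Phi(y)=y$ at boundary vertices. Then $\Phi$ is the identity on $\partial\Omega$, and we extend it by the identity to $\R^d$. We have $|a_Q-x|\lesssim r_Q$ on $4Q$, and $\rho\approx h$ on cells that touch $\partial\Omega$. Therefore
\[
|\Phi(x)-x|\lesssim\rho(x),\qquad |D\Phi(x)|\lesssim1\qquad(x\in\Omega).
\]
For $x\in2Q\cap\Omega$, the point $\Phi(x)$ is a convex combination of anchors $a_{Q'}$ with $Q'\sim Q$ and of boundary vertices in $4Q$. At each of these points $|P_Q|\le\epsilon_Q$, by the definition of $\Lambda_Q$. Since $P_Q$ is affine,
\begin{equation}\label{eq:small}
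|P_Q(\Phi(x))|\le\epsilon_Q\qquad(x\in2Q\cap\Omega).
\end{equation}

Identify each vector field $P$ with the $(d-1)$-form for which $\mathrm dq\wedge P=P\cdot\nabla q\,dx$. Solenoidal fields are then closed forms. Put $\Phi_t=(1-t)\Phi+t\,\mathrm{id}$. For a smooth closed form $P$, the homotopy formula \cite{BT} reads
\begin{equation}\label{eq:homotopy}
P=\Phi^*P+\mathrm d\,\mathcal HP,
\end{equation}
where $\mathcal HP$ is the $(d-2)$-form
\[
(\mathcal HP)_x(\xi_1,\dots,\xi_{d-2})=\int_0^1P_{\Phi_t(x)}\big(x-\Phi(x),D\Phi_t\xi_1,\dots,D\Phi_t\xi_{d-2}\big)\,dt .
\]
By mollification, \eqref{eq:homotopy} holds for our Lipschitz map $\Phi$ in the sense of distributions on $\R^d$. The form $\mathcal HP$ vanishes outside $\Omega$. Inside $\Omega$,
\begin{equation}\label{eq:Hbound}
|\Phi^*P(x)|\lesssim|P(\Phi(x))|,\qquad |\mathcal HP(x)|\lesssim\rho(x)\max_{0\le t\le1}|P(\Phi_t(x))| .
\end{equation}

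Apply \eqref{eq:homotopy} to each $P_Q$. This gives $U=\mathrm d\Psi+v$ in $\Omega$, with
\[
\Psi=\sum_Q\chi_Q\,\mathcal HP_Q,\qquad v=\sum_Q\chi_Q\,\Phi^*P_Q-\sum_Q\mathrm d\chi_Q\wedge\mathcal HP_Q .
\]
The form $\Psi$ is supported in $\bar\Omega$, and its distributional differential on $\R^d$ is bounded. Extending $q$ to a Lipschitz function, we obtain $\int\mathrm dq\wedge\mathrm d\Psi=0$. Thus $(U,\nabla q)=(v,\nabla q)$.

Fix $Q_0\in\W$. Since $\sum_Q\mathrm d\chi_Q=0$, we may replace $P_Q$ by $P_Q-P_{Q_0}$ in the last sum. Then \eqref{eq:diff}, \eqref{eq:small}, and \eqref{eq:Hbound} show that $|v|\lesssim\sum_{Q\sim Q_0}\epsilon_Q$ on $Q_0\cap\Omega$. Hence $\|\rho^{-2}v\|^2\lesssim\Lambda(G)$.

On blocked cells, $v$, $U$, and $\E G$ all vanish. Therefore
\[
|(\E G,\nabla q)|=|(\E G-U+v,\nabla q)|\le\|\rho^{-2}(\E G-U+v)\|\,\|\rho^2\nabla q\|_{\Omega_f}.
\]
The claim follows from \eqref{eq:ext} and \eqref{eq:Lfree}.
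\end{proof}

\begin{lemma}\label{lem:schur}
For $q\in M_h$,
\[
\sup_{u\in V_h\setminus\{0\}}\frac{(u,\nabla q)}{\|u\|_X}\approx\|q\|_S .
\]
\end{lemma}
\begin{proof}
\emph{Upper bound.} Let $l=(u,\nabla\,\cdot)$, and split $u=u_0+\E G$ as in Lemma~\ref{lem:split}. We have
\[
(u_0,\nabla q)=\sum_zu_0(z)\cdot b_z(q)\le\|u_0\|_{X_0}L(q)^{1/2}.
\]
Together with Lemma~\ref{lem:flux}, this gives $\langle l,L^{-1}l\rangle\lesssim\|u\|_X^2$. Also $g_l=-\J\di u$, so $\|g_l\|_\rho\lesssim\|u\|_X$ by \eqref{eq:Jdiv}. Thus $l(q)\lesssim\|u\|_X\|q\|_S$.

\emph{Lower bound.} Let $\Sigma=\sup_v(v,\nabla q)/\|v\|_{X_0}$. By Lemma~\ref{lem:ext} it suffices to show that $\|q\|_S\lesssim\Sigma$. We will find a splitting $q=q_0+q_1$ in $M_h$ with
\begin{equation}\label{eq:qsplit}
L(q_0)\lesssim\Sigma^2,\qquad |(g,q_1)_h|\lesssim\Sigma\,\|g\|_\rho\quad\forall g\in M_h .
\end{equation}
This is enough, because then $l(q)=l(q_0)+(g_l,q_1)_h\lesssim\Sigma\,\langle l,\bC_ql\rangle^{1/2}$ for every $l$ with $l(1)=0$.

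\emph{Step 1: mesh scale.} Test with $\sum_z\kappa_z^{-1}b_z(q)\varphi_z$, and use \eqref{eq:X0} and then \eqref{eq:H}. This gives
\begin{equation}\label{eq:fine}
\sum_z\kappa_z^{-1}|b_z(q)|^2\lesssim\Sigma^2,\qquad h^2\|\nabla q\|_{\Omega_f}\lesssim\Sigma .
\end{equation}

\emph{Step 2: large cubes.} For large $Q$ let $n_Q$ be the supremum of $(v,\nabla q)/\|D^2v\|$ over $v\in H_0^2(3Q)^d$. Choose $v_Q$ in this space with $(v_Q,\nabla q)=\|D^2v_Q\|^2=n_Q^2$, and put $v=\sum_Qv_Q$. By Poincar\'e's inequality and \eqref{eq:X0},
\[
\|I_hv\|_{X_0}^2+h^{-4}\|v-I_hv\|^2\lesssim\sum_Qn_Q^2 .
\]
Both $v$ and $I_hv$ are supported in $\Omega_f$. Writing $\sum_Qn_Q^2=(I_hv,\nabla q)+(v-I_hv,\nabla q)$ and using \eqref{eq:fine}, we obtain
\begin{equation}\label{eq:nQ}
\sum_{Q\ \mathrm{large}}n_Q^2\lesssim\Sigma^2 .
\end{equation}

Let $\eta_Q$ be a scaled smooth bump in $Q$ with integral one, and put $c_Q=(\eta_Q,q)$. For $g\in H_0^1(3Q)$, Bogovski\u{\i}'s operator \cite[Section III.3]{Ga} provides $v\in H_0^2(3Q)^d$ with $\di v=g-\eta_Q\int g$ and $\|D^2v\|\lesssim\|\nabla g\|$. Hence
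\begin{equation}\label{eq:necas}
|(g,q-c_Q)|\lesssim n_Q\|\nabla g\|\qquad\forall g\in H_0^1(3Q).
\end{equation}
We now define
\[
q_1=J_h\sum_{Q\ \mathrm{large}}\chi_Q(q-c_Q),\qquad q_0=q-q_1 .
\]

\emph{Step 3: the bound for $q_1$.} For $g\in M_h$ put $g_Q=J_h(\chi_Qg)\in H_0^1(3Q)$. Then $\sum_Q\|\nabla g_Q\|^2\lesssim\|g\|_\rho^2$, and $(g,q_1)_h=\sum_Q(g_Q,q-c_Q)_h$. Replacing the lumped product by the exact one changes the term of index $Q$ by at most $Ch^2\|\nabla g_Q\|\,\|\nabla q\|_{3Q}$. So \eqref{eq:fine}--\eqref{eq:necas} give the second estimate in \eqref{eq:qsplit}.

\emph{Step 4: the bound for $q_0$.} Write $L=\sum_zL_z$, and note that $L_z(s)\lesssim w_z^{-2}\|\nabla s\|_{\omega_z}^2$ for $s\in M_h$. We distinguish two kinds of nodes.

Suppose first that $\omega_z$ meets $2Q''$ for no small $Q''$. Then $q_0=J_h\sum\chi_{Q'}c_{Q'}$ on $\omega_z$. Let $z\in Q\in\W$, and let $2Q'$ meet $\omega_z$. The set $3Q\cap3Q'$ contains a ball of radius $\gtrsim r_Q$. Testing \eqref{eq:necas} for $Q$ and for $Q'$ with a bump in that ball gives
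\[
r_Q^{d+2}|c_Q-c_{Q'}|^2\lesssim n_Q^2+n_{Q'}^2 .
\]
On $\omega_z$ we have $|\nabla q_0|\lesssim r_Q^{-1}\max_{Q'}|c_Q-c_{Q'}|$, and $w_z=r_Q^{-2}$. So these nodes contribute at most $C\sum n_Q^2\lesssim\Sigma^2$ to $L(q_0)$.

At each remaining node $\rho(z)\approx h$, and hence $h^dw_z^2\approx\kappa_z$. By \eqref{eq:fine}, the sum of $L_z(q)$ over these nodes is $\lesssim\Sigma^2$. The large cubes that enter $q_1$ on $\omega_z$ have $r_Q\approx h$. Summing over these cubes, and using inverse and Poincar\'e inequalities, we get
\[
L_z(q_1)\lesssim h^2\sum_Q\|q-c_Q\|_{3Q}^2\lesssim h^4\sum_Q\|\nabla q\|_{3Q}^2 .
\]
Each such cube occurs for boundedly many $z$, so \eqref{eq:fine} bounds the total by $C\Sigma^2$. This completes the proof of \eqref{eq:qsplit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:vel} and the definitions of the other blocks, the quadratic form of $\bC^{-1}$ is equivalent to
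\begin{equation}\label{eq:norm}
\|f\|^2+\|u\|_X^2+\|\nabla p\|^2+\|p\|_\tau^2+\|q\|_S^2 .
\end{equation}
It therefore suffices to verify Brezzi's conditions in this norm with uniform constants \cite{BBF,MW}. We regard $q$ as the multiplier. Continuity and the inf-sup condition for the constraint form $(u,\nabla q)$ are given by Lemma~\ref{lem:schur}. The rest of \eqref{eq:kkt} is the symmetric form
\[
k\big((f,u,p),(g,v,s)\big)=-(f,g)+(F(u,p),g)+(f,F(v,s))+(\sigma u,v)+(\tau p,s),
\]
which is bounded by \eqref{eq:Fup}.

It remains to prove that $k$ is stable on the kernel of the constraint. Let $u\in Z_h$ and $F=F(u,p)$. Then $\J\di u=0$, so \eqref{eq:Jdiv} gives $\|\rho^{-1}\di u\|\lesssim|u|_{2,h}$. The test triple $(F-f,u,p)$ has norm at most a constant times that of $(f,u,p)$. It yields
\[
k\big((f,u,p),(F-f,u,p)\big)=\|F\|^2-(f,F)+\|f\|^2+\|u\|_\sigma^2+\|p\|_\tau^2 .
\]
The first three terms add up to at least $\frac12(\|F\|^2+\|f\|^2)$. By the last assertion of Lemma~\ref{lem:reg}, the right-hand side therefore dominates the first four terms of \eqref{eq:norm}. This proves the eigenvalue bounds.

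Replacing $\Lambda$, $Y$, and $L$ by equivalent matrices changes $\bC$ only within spectral equivalence. $\square$

\section{Computational cost and related problems}\label{sec:cost}

A symmetric block matrix $\mathbf M$, with blocks of fixed size, is \emph{block diagonally dominant} if $\mathbf M_{ii}-\sum_{j\ne i}\|\mathbf M_{ij}\|\,I$ is positive semidefinite for all $i$. We use the following result of \cite[Theorems 1.2, 1.3, and Lemma 3.3]{KLPSS}.

\begin{theorem}\label{thm:klpss}
Let $\mathbf M$ be nonsingular and block diagonally dominant, with $n$ block rows and $O(n)$ nonzero blocks. In $O(n\log^{2+o(1)}n)$ operations, a randomized algorithm builds a symmetric linear operator that is spectrally equivalent to $\mathbf M^{-1}$ with absolute constants. It can be applied in $O(n\log^{1+o(1)}n)$ operations. With a setup of polynomial cost, the cost of application can be reduced to $O(n)$.
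\end{theorem}

The matrix $Y$ is diagonally dominant. The matrix $\Lambda$ is a graph Laplacian acting on $d^2-1$ components, plus a positive semidefinite block diagonal matrix. So it is block diagonally dominant. It remains to examine $L$. In case (b) we assume:
\begin{equation}\label{eq:R}
\begin{gathered}
\text{every cell $T$ has a vertex $y\in\Omega$ such that}\\
\sigma|_{T'}\le\max(\sigma|_T,h^{-4})\ \text{ for all cells }T'\ni y .
\end{gathered}
\end{equation}
This holds for every weight with $\gamma_u\le\beta h^{-4}$. It holds for every $\beta$ if $\T_h$ is the uniform refinement of a mesh $\T_{2h}$ of parallelepipeds and $\gamma_u$ is constant on the cells of $\T_{2h}$. In that case one takes for $y$ the center of the parent cell.

\begin{lemma}\label{lem:lap}
In cases {\rm(a)} and {\rm(c)}, and in case {\rm(b)} under \eqref{eq:R}, $L$ is spectrally equivalent to an explicit weighted graph Laplacian with $O(N)$ edges.
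\end{lemma}
\begin{proof}
Let $w_T=(\sigma|_T)^{1/2}$ if $\sigma|_T\ge h^{-4}$. Otherwise let $w_T$ be the value of $\rho^{-2}$ at the center of $T$. Then $w_z\gtrsim w_T$ for all interior nodes $z\in T$, so
\[
L(q)\lesssim\sum_Tw_T^{-2}\|\nabla q\|_T^2 .
\]
In case (c) we have $w_z=w_T$ for $z\in\N(T)$. In case (b) we have $w_z\lesssim w_T$ for $z\in\N(T)$, if $\N(T)$ is formed with the vertex from \eqref{eq:R}. So \eqref{eq:H} gives the reverse inequality. Finally, $\|\nabla q\|_T^2$ is equivalent to $h^{d-2}$ times the sum of the squared differences of $q$ along the edges of $T$.

Consider case (a). On a quadrilateral $D$ with consecutive vertices $y_1,\dots,y_4$, let $q$ be linear on each side, with values $q_i$ at $y_i$. Up to a rotation by a right angle,
\[
\int_D\nabla q=\tfrac12\big[(q_1-q_3)(y_2-y_4)-(q_2-q_4)(y_1-y_3)\big].
\]
For a mesh cell, or a pair of adjacent triangles, the squared length of this vector is $\approx h^2[(q_1-q_3)^2+(q_2-q_4)^2]$.

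For $\mathbf P_2$--$\mathbf P_1$, we have $b_z=0$ at vertices and $b_z=\frac13\int_{\omega_z}\nabla q$ at midpoints. This proves the claim for that element.

For $\mathbf Q_2$--$\mathbf Q_1$, we have $b_z=\frac49\int_T\nabla q$ at the center of $T$. Thus $L$ dominates the Laplacian of the following graph: the diagonals of each cell $T$ have weight $w_T^{-2}$, and each interior edge with midpoint $z'$ has weight $w_{z'}^{-2}$. The terms of $L$ at cell centers are equivalent to the diagonal terms of this graph. If $z\in T$ is any other interior node, it lies on an interior edge of $T$ whose midpoint $z'$ satisfies $w_{z'}\lesssim w_z$. This edge and the two diagonals connect the vertices of $T$. So their terms dominate $w_z^{-2}\|\nabla q\|_T^2$, which gives the reverse inequality.
\end{proof}

\begin{corollary}\label{cor:cost}
Under the hypotheses of Theorem~\ref{thm:main} and Lemma~\ref{lem:lap}, let $(f,u,p)$ be the discrete optimum, and let $0<\varepsilon\le1/2$. Given the load vectors, a randomized algorithm computes $(f',u',p')$ with
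\[
\beta\|f-f'\|^2+\int_\Omega\gamma_u|u-u'|^2+\int_\Omega\gamma_p|p-p'|^2\le\varepsilon^2\int_\Omega\big(\gamma_u|u_d|^2+\gamma_p|p_d|^2\big)
\]
in $O(N\log^{2+o(1)}N+N\log^{1+o(1)}N\,\log(1/\varepsilon))$ arithmetic operations. After a setup of polynomial cost, each solve takes $O(N\log(1/\varepsilon))$ operations. The constants are independent of $\beta$, $\gamma_u$, and $\gamma_p$.
\end{corollary}
\begin{proof}
Only $O(N)$ cubes are involved in the construction. One sweep from fine to coarse computes their masses and first moments, and a minimal heavy subcube of each heavy cube. This determines $\W$ and the anchors. By bounded overlap, $\Lambda$, $\E$, $Y$, and the Laplacian of Lemma~\ref{lem:lap} have $O(N)$ nonzero entries and are assembled in $O(N)$ operations. The spline sum in \eqref{eq:Cu} is applied in $O(N)$ operations by the two-scale relation, as in \cite{BPX}.

Apply Theorem~\ref{thm:klpss} to $\Lambda$, to $Y$, and to the Laplacian with one vertex deleted. The only randomness is in this step. By Theorem~\ref{thm:main}, preconditioned MINRES then reduces the error in the norm \eqref{eq:norm} by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. For the zero initial guess, stability bounds the initial error by $C(\|u_d\|_\sigma+\|p_d\|_\tau)$.
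\end{proof}

\begin{remark}[arbitrary control regions]
{\rm Let $\gamma_u=1$ and $\gamma_p=0$. Let the control range over $L_2(\omega)^d$, where $\omega$ is any union of cells, with cost $\frac12\int_\omega\beta|f|^2$ for any cellwise constant $\beta>0$. Put $\sigma=1/\beta$ on $\omega$ and $\sigma=0$ elsewhere. Then $f=-\sigma\lambda$, where $(\lambda,\pi)$ is the adjoint state. The KKT matrix is that of \eqref{eq:kkt} with $\tau=0$ and with $(f,u,p,q)$ renamed $(u,\lambda,\pi,p)$. So Theorem~\ref{thm:main} holds uniformly in $\omega$ and $\beta$. Under the hypothesis of Lemma~\ref{lem:lap} for this $\sigma$, the same operation count applies, with the error measured by $\|u-u'\|^2+\int_\omega\beta|f-f'|^2$ relative to $\|u_d\|^2$.}
\end{remark}

\begin{remark}[linearized Navier--Stokes constraints]
{\rm Add the term $(\bar u\cdot\nabla)u+(u\cdot\nabla)\bar u$ to the state equation, where $\bar u\in W^{1,\infty}(\Omega)^d$. Assume that the discrete linearized problem satisfies $\|\nabla u\|\le C_{\bar u}\|f\|$. The new term changes $F(u,p)$ by at most $C\|\bar u\|_{W^{1,\infty}}\|\nabla u\|$, and $\|\nabla u\|\lesssim|u|_{2,h}$ by \eqref{eq:Fup}. Hence Lemma~\ref{lem:reg} remains true, and nothing else in the proof changes. The same preconditioner therefore applies to the Gauss--Newton systems of stationary Navier--Stokes control. The constants now depend also on $C_{\bar u}$ and $\|\bar u\|_{W^{1,\infty}}$, but not on $\beta$ or the weights.}
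\end{remark}

\section{Conclusions}\label{sec:concl}
On convex polygons and polyhedra, and for the elements and meshes of Section~\ref{sec:disc}, the Stokes control problem with cellwise observation weights has a multilevel preconditioner that is uniform in the mesh size, the regularization, and the observations. The dense base-level Hessian of \cite{DS} is replaced by three sparse systems, and no Stokes system is solved. The resulting cost is nearly linear, subject to \eqref{eq:R} for Taylor--Hood elements in three dimensions.

The iteration count is bounded, but we do not claim that it decreases under refinement as it does in \cite{DS}. The operation counts assume exact arithmetic. We have not optimized the constants or carried out numerical experiments. Our analysis does not cover nonconvex domains, weights that differ between velocity components, or problems in which control and observation are both restricted.

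\appendix
\section{Some facts about splines}
The following properties of the B-splines $\phi_R$ are standard \cite{Os}. We include the short proof because we need the statement about supports.

\begin{lemma}\label{lem:spline}
For every finite sum,
\begin{equation}\label{eq:S1}
\Big\|D^2\sum_Rc_R\phi_R\Big\|_{\R^d}^2\lesssim\sum_Rr_R^{d-4}|c_R|^2 .
\end{equation}
Let $v\in H^2(\R^d)$ have compact support, and let $r_0\ge h_*$ be a power of two. Then there is a spline $\zeta=\sum_{h_*\le r_R\le r_0}c_R\phi_R$ with
\[
\sum_Rr_R^{d-4}|c_R|^2+h^{-4}\|v-\zeta\|_{\R^d}^2\lesssim\|D^2v\|_{\R^d}^2+r_0^{-4}\|v\|_{\R^d}^2 ,
\]
in which every $3R$ lies within distance $2r_0$ of the support of $v$ in the maximum norm.
\end{lemma}
\begin{proof}
All norms are taken over $\R^d$. Let $\zeta_r$ collect the terms with $r_R=r$. Then $\|\zeta_r\|^2\approx r^d\sum_{r_R=r}|c_R|^2$, and $|\zeta_r|_{H^t}\lesssim r^{-t}\|\zeta_r\|$ for $0\le t<5/2$. For $r'\le r$ it follows that
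\[
|(D^2\zeta_r,D^2\zeta_{r'})|\lesssim|\zeta_r|_{H^{9/4}}|\zeta_{r'}|_{H^{7/4}}\lesssim(r'/r)^{1/4}\,(r^{-2}\|\zeta_r\|)\,(r'^{-2}\|\zeta_{r'}\|).
\]
Summation gives \eqref{eq:S1}.

Let $\Pi_rv=\sum_{r_R=r}\lambda_R(v)\phi_R$, where $\lambda_R(v)$ is the coefficient of $\phi_R$ in the $L_2(R)$-projection of $v$ onto $\mathbf Q_2$. This operator is local and $L_2$-bounded, and it reproduces quadratics. Hence $\|v-\Pi_rv\|\lesssim\|v-g\|+r^3\|D^3g\|$ for all $g\in H^3(\R^d)$. Taking for $g$ the part of $v$ with frequencies below $1/r$, we obtain
\[
\sum_rr^{-4}\|v-\Pi_rv\|^2\lesssim\|D^2v\|^2 .
\]
Now put
\[
\zeta=\Pi_{h_*}v=\Pi_{r_0}v+\sum_{h_*\le r<r_0}(\Pi_r-\Pi_{2r})v ,
\]
and expand each difference in the splines of side $r$. Only cubes $R$ that meet the support of $v$ occur in $\Pi_rv$, and the two-scale relation does not enlarge supports.
\end{proof}

\end{document}
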